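# Finite-Time Stabilization of a Nonhomogeneous String by a Passive Boundary Damper: A Necessary and Sufficient Arithmetic Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a string with piecewise $H^1$ coefficients and a bounded nonnegative potential. One end is fixed, and the other is attached to a dashpot whose nonnegative gain is the only control. The finitely many jumps of the impedance divide the string into layers. We prove that every finite-energy motion can be stopped in finite time if and only if the travel times across these layers are commensurate. When they are, a time-periodic Lipschitz boundary feedback stops all motions in one fixed time, with a gain confined to a compact subset of $(0,\infty)$. When they are not, the states that can be stopped form a meagre set, although an active force stops every state in one round trip. The proof splits the dynamics into a difference equation generated by the jumps and a compact remainder.

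**Keywords:** Bilinear systems; Finite-time stabilization; Boundary control; Semi-active damping; Layered media.

## 1. Introduction

We are concerned with the bilinear boundary control system

$$
\begin{cases}
\rho(x)y_{tt}=(a(x)y_x)_x-c(x)y, & 0<x<1,\ t>0,\\
y(0,t)=0,\qquad a(1)y_x(1,t)=-u(t)\,y_t(1,t), & t>0,\\
(y,y_t)|_{t=0}=Y_0,
\end{cases}
\tag{1.1}
$$

where the scalar control $u(t)\ge0$ is the gain of a dashpot. Such a device can only remove energy. We ask when it can bring the string exactly to rest.

For systems $\dot y=Ay+uBy$, finite-time stabilization has mostly been obtained when $B$ is coercive, at least on an invariant subspace; see the survey [2]. Fenza, Labbadi and Ouzahra [1] split off the unobservable subspace $\mathcal W$. They observe that the free semigroup must be nilpotent on $\mathcal W$, and they give sufficient conditions for bounded $B$. They leave open the case of hyperbolic systems with unbounded control actions, such as boundary controls. System (1.1) is the basic example. Its control operator is unbounded and has rank one, and $\mathcal W=\{0\}$.

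For a homogeneous string, the constant gain $u=\sqrt{\rho a}$ is transparent and gives extinction [3, 4]. Constant gains have also been used to stop trees of homogeneous strings, with dampers at the nodes [5], and a singular internal damping has the same effect on one string [6]. In a nonhomogeneous string, waves are reflected inside the medium, and a constant boundary gain leaves exponential modes [4]. Extinction is then obtained by active forces, through backstepping [7] or flatness [8], and these forces may supply energy. Variable passive dampers are standard in vibration control [9]. Time-dependent coefficients are known to give decay [10], and even arbitrarily fast decay [11]. To our knowledge, the strings that a passive end damper can stop have not been characterized.

We give this characterization for piecewise $H^1$ coefficients and a bounded potential $c\ge0$ (Theorem 3.2). Continuous variation of the medium is never an obstruction, however large it is. Jumps of the impedance are an obstruction exactly when the travel times of the layers are incommensurate. Thus exact observability and $\mathcal W=\{0\}$ do not decide the question.

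Rational dependence of lengths is known to matter on networks [12] and for switched difference equations [13]. In [12], commensurate lengths are typically the unfavourable case, because they create unobservable modes. Here observability always holds, and commensurability is the favourable case.

Several of our tools are classical. We use the flat parametrization of a string [8], the Levinson recursion for layered media [14], and an elementary fact on invariants of reflection groups (compare [15]). We also use recurrence and Lie brackets as in quantum control [16]; see [17] for a related density theorem with rank-one controls.

The paper is organized as follows. Section 2 reviews the travelling-wave description of the string. Section 3 states the main theorem and proves necessity. Sufficiency is proved in Section 4 for piecewise homogeneous strings and in Section 5 in general. Section 6 contains applications, and Section 7 concludes.

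## 2. Review on travelling waves and boundary traces

All spaces are real. Throughout, we assume:

**(H₁)** The functions $\rho,a$ are piecewise $H^1$, with finitely many pieces, and are bounded below by a positive constant. The potential satisfies $c\in L^\infty(0,1)$ and $c\ge0$.

The state $Y=(y,y_t)$ belongs to $\mathcal H=\{y\in H^1(0,1):y(0)=0\}\times L^2(0,1)$, with the energy norm

$$\|Y\|^2=\int_0^1(ay_x^2+cy^2+\rho y_t^2)\,dx .$$

Let $x_1<\dots<x_{d-1}$ be the points of $(0,1)$ at which the impedance $\sqrt{\rho a}$ jumps, and put $x_0=0$, $x_d=1$. The intervals $(x_{j-1},x_j)$ are the *layers*. Their round-trip times and the reflection coefficients are

$$
\tau_j=2\int_{x_{j-1}}^{x_j}\sqrt{\rho/a}\,dx,\qquad
b_j=\frac{\sqrt{\rho a}(x_j^-)-\sqrt{\rho a}(x_j^+)}{\sqrt{\rho a}(x_j^-)+\sqrt{\rho a}(x_j^+)} .
$$

Thus $0<|b_j|<1$ for $j<d$. Put $\tau=\sum\tau_j$ and $Z=\sqrt{\rho a}(1)$. The incoming and outgoing waves at $x=1$ are

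$$
i(t)=\frac{(ay_x+Zy_t)(1,t)}{\sqrt{2Z}},\qquad o(t)=\frac{(ay_x-Zy_t)(1,t)}{\sqrt{2Z}} .
$$

A *trajectory* is a finite-energy solution of the wave equation in (1.1), with $y(0,t)=0$ and an arbitrary input $i\in L^2_{\rm loc}$. Any two trajectories satisfy the energy identity

$$
\langle Y(t),Y'(t)\rangle-\langle Y(0),Y'(0)\rangle=\int_0^t(i\,i'-o\,o').
\tag{2.1}
$$

Define atomic measures by $P_1=\delta_0$, $\tilde P_1=\delta_{\tau_1}$ and

$$
P_{j+1}=P_j+b_j\tilde P_j,\qquad \tilde P_{j+1}=\delta_{\tau_{j+1}}*(\tilde P_j+b_jP_j).
\tag{2.2}
$$

Put $P=P_d$ and $\tilde P=\tilde P_d$. By induction,

$$
P=\sum_{\mathbf e\in\{0,1\}^d,\ e_d=0}\Big(\prod_{j:\,e_j\ne e_{j+1}}b_j\Big)\,\delta_{e_1\tau_1+\dots+e_d\tau_d},
\tag{2.3}
$$

and $\tilde P$ is the same sum taken over $e_d=1$.

**Lemma 2.1.** *There is $k\in L^2(0,\tau)$ with the following property. Put $\tilde k(s)=k(\tau-s)$, $\mu=P+k$ and $\tilde\mu=\tilde P+\tilde k$. Trajectories on $[0,T]$ correspond linearly and bijectively to functions $w\in L^2(-\tau,T)$, in such a way that*

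$$
i=\mu*w,\qquad o=\tilde\mu*w\qquad\text{on }(0,T).
\tag{2.4}
$$

*The state $Y(t)$ is the image of $\theta\mapsto w(t-\tau+\theta)$ under a fixed isomorphism $L^2(0,\tau)\to\mathcal H$. If $c=0$ and $\rho a$ is constant on each layer, then $k=0$.*

**Proof.** Let $(a\varphi')'=c\varphi$ with $\varphi(1)=1$ and $\varphi'(1)=0$, so that $\varphi\ge1$. Put

$$z=y/\varphi,\qquad s=\int_0^x\sqrt{\rho/a},\qquad m=\varphi^2\sqrt{\rho a}.$$

Then $mz_{tt}=(mz_s)_s$ on $(0,\tau/2)$, and $\|Y\|^2=\int m(z_t^2+z_s^2)\,ds$. Inside the layers, the functions $f^\pm=\sqrt{m/2}\,(z_s\mp z_t)$ satisfy

$$\partial_sf^\pm=\mp\partial_tf^\pm-qf^\mp,\qquad q=m'/(2m)\in L^2 .$$

At the $j$th jump, $f^\pm$ is replaced by $(1-b_j^2)^{-1/2}(f^\pm+b_jf^\mp)$. At $s=0$ we have $f^+=f^-=:f_0$, and at $s=\tau/2$ we have $(f^-,f^+)=(i,o)$.

Regard this system as an evolution in $s$. Across a layer of length $\ell$, its Duhamel series begins with the translations $f^\pm(t)\mapsto f^\pm(t\mp\ell)$. For $n\ge1$, the $n$th term is a convolution in $t$. Its kernel is supported in $[-\ell,\ell]$ and has $L^2$ norm at most $\|q\|_2\|q\|_1^{n-1}/(n-1)!$.

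Composing layers and jumps gives (2.4), with $w(t)=\prod_j(1-b_j^2)^{-1/2}f_0(t+\tau/2)$. The measure $\tilde\mu$ is the reflection of $\mu$, because the system is invariant under $t\mapsto-t$, $f^+\leftrightarrow f^-$.

Finally, propagation has unit speed in both $s$ and $t$. Hence $Y(t)$ and $f_0|_{(t-\tau/2,\,t+\tau/2)}$ determine each other. Their norms are equivalent by the usual and the sidewise energy estimates (see [4, 18]). The evolution in $s$ produces a trajectory from every $f_0\in L^2_{\rm loc}$. ∎

From now on we identify $\mathcal H$ with $L^2(0,\tau)$, keeping the energy inner product. Thus $\|\xi\|_\infty$ is the norm of $\xi$ in $L^\infty(0,\tau)$.

The measure $\mu$ has a unit atom at $0$ and no atom at $\tau$. Put

$$\alpha=(\mu-\delta_0)*w,\qquad\text{so that}\qquad i=w+\alpha .$$

The quantity $\alpha(t)$ is a linear functional of $Y(t)$, made of an integral and finitely many point values. The active feedback $i=\alpha$ gives $w=0$, and so stops every state at time $\tau$.

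Velocity reversal is the orthogonal involution $(\mathcal R\xi)(\theta)=\xi(\tau-\theta)$. If $w$ is a trajectory on $[0,T]$, so is $\hat w(t)=w(T-\tau-t)$, and

$$
\hat Y(t)=\mathcal RY(T-t),\qquad \hat i(t)=o(T-t),\qquad \hat o(t)=i(T-t).
\tag{2.5}
$$

## 3. Finite-time stability of the bilinear string

### 3.1. Problem statement

We allow $u=\infty$, which means $y_t(1,t)=0$. The boundary condition in (1.1) becomes

$$
i(t)=r(t)\,o(t),\qquad r=\frac{u-Z}{u+Z}\in[-1,1].
$$

We also call $r$ the *gain*, and we call it *proper* if $\|r\|_\infty<1$. This means that $u$ stays in a compact subset of $(0,\infty)$.

**Definition 3.1.** A state $Y_0$ can be *stopped in time $T$* if some measurable gain $r:[0,T]\to[-1,1]$ gives $Y(T)=0$.

The condition that decides the problem is the following.

**(H₂)** All ratios $\tau_j/\tau_1$ are rational.

It holds automatically if the impedance is continuous.

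**Theorem 3.2.** *Under* (H₁), *the following are equivalent.*

1. *Assumption* (H₂) *holds.*
2. *Every $Y_0\in\mathcal H$ can be stopped in a finite time, which may depend on $Y_0$.*
3. *There are $T>0$, $\beta<1$ and a feedback $i(t)=\Phi(t,o(t),\alpha(t))$ under which every solution starting at time $0$ vanishes for $t\ge T$. The function $\Phi$ is measurable and $T$-periodic in $t$. It is uniformly Lipschitz and positively homogeneous in $(o,\alpha)$, and $|\Phi|\le\beta|o|$.*

*If* (H₂) *fails, the states that can be stopped in a given time form a nowhere dense set. Hence those that can be stopped in finite time form a meagre set.*

*If* (H₂) *holds and $k=0$, one can take $\Phi=r(t)o$ with $r$ piecewise constant.*

In assertion 3, the closed loop is (1.1) with

$$Z\frac{1-\beta}{1+\beta}\le u(t)\le Z\frac{1+\beta}{1-\beta}.$$

Its energy is nonincreasing, so it is Lyapunov stable. By periodicity, a solution starting at any time vanishes within $2T$. The implication 3 ⇒ 2 is immediate.

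### 3.2. Well-posedness and a necessary condition

**Lemma 3.3.** *Let $\Phi$ be measurable in $t$ and uniformly Lipschitz in $(o,\alpha)$, with $|\Phi|\le|o|$. The closed loop has a unique solution for every $Y_0\in\mathcal H$, and $\|Y(t)\|$ is nonincreasing.*

*For a gain $r$ on $[0,T]$, the operator $U_r:Y(0)\mapsto Y(T)$ is norm continuous in $r\in L^\infty$, and*

$$
U_{\check r}=\mathcal R\,U_r^*\,\mathcal R,\qquad\text{where }\check r(t)=r(T-t).
\tag{3.1}
$$

**Proof.** The equation is $w=-\alpha+\Phi(t,o,\alpha)$. Neither $\mu-\delta_0$ nor $\tilde\mu$ has an atom at $0$. The right side is therefore a contraction in $L^2$ on time intervals of a fixed small length. This gives existence, uniqueness and continuity in $r$. The energy decreases by (2.1).

For (3.1), pair a solution for $r$ with the time reversal of a solution for $\check r$. The first satisfies $i=ro$ and the second satisfies $o'=ri'$, so the integrand in (2.1) vanishes. ∎

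The next proposition, together with Baire's theorem, proves 2 ⇒ 1.

**Proposition 3.4.** *If* (H₂) *fails, then for each $T$ the set of states that can be stopped in time $T$ is nowhere dense.*

**Proof.** *Step 1: a grading of the delays.* Choose a $\mathbb Q$-linear map $\nu_0:\mathbb R\to\mathbb R$ with $\nu_0(\tau_d)=0$ and $\nu_0(\tau_j)<0$ for some $j$. Put

$$\nu(t)=\nu_0(t)+t\,\max_j\big(-\nu_0(\tau_j)/\tau_j\big).$$

Then $\nu(\tau_j)\ge0$ for all $j$, $\nu(\tau_d)>0$, and the set $S=\{j:\nu(\tau_j)=0\}$ is nonempty.

By (2.3), $\nu\ge0$ at the atoms of $P$ and $\nu>0$ at the atoms of $\tilde P$. Put $\gamma_0=\sum_{j\in S}\tau_j$. Only $\mathbf e=\mathbf 1_S$ contributes to $P(\{\gamma_0\})$, which is therefore nonzero. Every other atom of $P$ with $\nu=0$ is smaller than $\gamma_0$.

*Step 2: an inequality for the initial state.* Suppose that $Y_0$ is stopped in time $T$, and continue $w$ by zero. Since the energy decreases, for almost every $t>0$ we have

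$$
P*w=r\,\tilde P*w+F,\qquad |F|\le C\|Y_0\| .
\tag{3.2}
$$

We use (3.2) in two ways.

(a) Solve it for $w(t)$. For $t>0$, this bounds $|w(t)|$ by $C\|Y_0\|$ and a fixed multiple of finitely many values $|w(t-\gamma)|$, where $\gamma>0$ and $\nu(\gamma)\ge0$.

(b) Write it at time $t+\gamma_0$ and solve for the term $w(t)$. For $t>-\gamma_0$, this bounds $|w(t)|$ by $C\|Y_0\|$ and a fixed multiple of finitely many values $|w(t+\gamma)|$. For each of them, either $\nu(\gamma)<0$, or $\nu(\gamma)=0$ and $\gamma>0$.

Start from $t\in(-\gamma_0,0)$. Iterate (b) on the terms of the second kind until their arguments exceed $T$, where $w$ vanishes. Only terms with $\nu(\gamma)<0$ remain. Iterate (a) on these until their arguments lie in $(-\tau,0)$. This never increases $\nu$.

With $w_0=w\mathbf 1_{(-\tau,0)}$, we obtain

$$
|w_0(t)|\le C_T\Big(\sum_{\gamma\in\Gamma_T}|w_0(t+\gamma)|+\|Y_0\|\Big)\qquad\text{for a.e. }t\in(-\gamma_0,0).
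\tag{3.3}
$$

The finite set $\Gamma_T$ and the constant $C_T$ do not depend on $r$ or $Y_0$. Moreover $0\notin\Gamma_T$, because $\nu<0$ on $\Gamma_T$.

*Step 3: category.* The states satisfying (3.3) form a closed set. Fix a state and $\delta>0$. Add $\delta|J|^{-1/2}\mathbf 1_J$ to $w_0$, where $J\subset(-\gamma_0,0)$ is an interval disjoint from its translates by $\Gamma_T$. As $|J|\to0$, the $L^2(J)$ norm of the left side of (3.3) tends to $\delta$, while that of the right side tends to $0$. So the closed set has empty interior. ∎

## 4. Finite-time stability of piecewise homogeneous strings

From now on we assume (H₂). Choose $h>0$ such that every $\tau_j$ is an integer multiple of $h$. Write $\tau=Nh$ and $P=\sum_{j=0}^{N-1}p_j\delta_{jh}$, where $p_0=1$. We call a set $\theta+h\mathbb Z$ a *fibre*.

On almost every fibre, the relation $i=ro$ reads

$$
w_n=r_n\sum_{j=0}^{N-1}p_jw_{n-N+j}-\sum_{j=1}^{N-1}p_jw_{n-j}+F_n .
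\tag{4.1}
$$

Here $w_n$, $r_n$ and $F_n$ are the values at $\theta+nh$ of $w$, $r$ and

$$F=r\,(\tilde k*w)-k*w .$$

Let $A(r)$ be the matrix taking $(w_{n-N},\dots,w_{n-1})$ to $(w_{n-N+1},\dots,w_n)$ when $r_n=r$ and $F_n=0$.

**Proposition 4.1.** *There are $\bar r_1,\dots,\bar r_K\in(-1,1)$ such that $A(\bar r_K)\cdots A(\bar r_1)=0$.*

**Proof.** *Step 1: reflections.* Consider the string with the same $\tau_j,b_j$ and with $k=0$. Apply (2.1) to functions $w$ that are constant on the intervals $(nh,(n+1)h)$. This gives an inner product on $\mathbb R^N$ for which the discrete form of (2.1) holds.

In particular, $A=A(1)$ and $A(-1)$ are orthogonal. Their difference has rank one, so $R=A^{-1}A(-1)$ is the reflection in a vector $e$. The hyperplane $e^\perp$ consists of the states whose output is zero.

The vectors $A^{-j}e$, $j\ge0$, span $\mathbb R^N$. Indeed, if $\xi$ is orthogonal to all of them, its trajectory with $r=1$ has $i=o=0$. Pairing this trajectory with the continuation of $\xi$ by zeros gives $\|\xi\|^2=0$.

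The closure of the semigroup generated by $(A,A)$ and $(AR,A)$ in $O(N)\times O(N)$ is a compact group. Let $H$ be the compact group of those $g$ for which $(g,I)$ lies in this closure. It contains the reflections $A^{-j}RA^j$.

Let $1\le\ell\le N$. An alternating $\ell$-form that is invariant under the reflection in a vector has zero contraction with that vector. Since our vectors span $\mathbb R^N$, no nonzero $\ell$-form is invariant under $H$. Therefore

$$
\int_H\Lambda^\ell g\,dg=0 .
\tag{4.2}
$$

*Step 2: reduction of the rank.* Among all finite products of matrices $A(r)$ with $|r|<1$, choose one, $M$, of least rank $\ell$. Suppose that $\ell\ge1$. Factor $M=M_1M_2$ through $\mathbb R^\ell$, and put $f(g)=\det(M_2gM_1)$. The matrix $MgM$ has rank $\ell$ exactly when $f(g)\ne0$. In particular, $f(I)\ne0$.

By (4.2), $f$ has mean zero on $H$. So $f(g)f(I)<0$ for some $g\in H$. Approximating $(g,I)$, we find $n\ge1$ and a product $W$ of $n$ factors $A(\pm1)$ such that $f(W)f(A^n)<0$.

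Thus the continuous function $f(A(r_n)\cdots A(r_1))$ takes both signs on $[-1,1]^n$. It therefore vanishes at some point of $(-1,1)^n$. The corresponding product $MA(r_n)\cdots A(r_1)M$ has rank less than $\ell$, which is a contradiction. ∎

We call $(\bar r_1,\dots,\bar r_K)$ the *null word*. If $k=0$, then $F=0$ in (4.1). The gain equal to $\bar r_j$ on $[(j-1)h,jh)$ then stops every state at time $Kh$. This proves Theorem 3.2 when $k=0$.

## 5. Finite-time stability of general strings

We now assume (H₂) and $k\ne0$. The fibres exchange energy through $F$, so the null word no longer stops the string. We first find a cone of states that can be stopped, and then steer every state into it.

### 5.1. A cone of states that can be stopped

Call a trajectory *strict* on an interval if $w$ is bounded and $\operatorname{ess\,inf}(|o|-|i|)>0$ there. Then $r=i/o$ is a proper gain.

Choose $\lambda>0$ so large that

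$$
\int_{(0,\tau]}e^{-\lambda s}\,d|\mu|(s)\le\tfrac18,\qquad \int_{[0,\tau]}e^{-\lambda(\tau-s)}\,d|\mu|(s)\le\tfrac18 .
$$

If $|w(s)|\le e^{-\lambda s}$ on $[t-\tau,t]$, then (2.4) gives

$$
|i(t)|\le\tfrac18e^{-\lambda(t-\tau)},\qquad |o(t)-w(t-\tau)|\le\tfrac18e^{-\lambda(t-\tau)} .
\tag{5.1}
$$

Put

$$\xi_*(\theta)=e^{-\lambda\theta},\qquad \mathcal O=\{\xi:\|\xi-\xi_*\|_\infty\le\varepsilon_0\},\qquad \varepsilon_0=\frac{e^{-\lambda\tau}}{8\|\mu\|}.$$

**Lemma 5.1.**

1. *If $Y(0)\in\mathcal O$, its continuation by $w=0$ is strict on $(0,\tau)$ and satisfies $|i|\le|o|/2$.*
2. *Let $\bar w$ be bounded on $(t_0-\tau,t_1)$. If $B$ is large enough, then for every measurable $\sigma$ with $|\sigma|=1$, the trajectory*
$$\bar w+B\sigma(t)e^{-\lambda t}\mathbf 1_{(t_0-\tau,\,t_1-\tau)}$$
*is strict on $(t_0,t_1)$. It has the same final state as $\bar w$.*
3. *If $\xi\in\mathcal O$, $\zeta\in L^\infty$ and $t>\tau$, then a proper gain takes $\xi$ to a positive multiple of $\zeta$ in time $t$.*

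**Proof.** In 1, (5.1) gives $|i|\le\frac14e^{-\lambda t}$ and $o\ge\frac34e^{-\lambda t}$. Assertion 2 also follows directly from (5.1).

For 3, assertion 2 provides a bounded state $\zeta'$ that a proper gain takes to $\zeta$ in time $t-\tau$. By 1, the continuation of $\xi$ by $w=\delta\zeta'$ on $(0,\tau)$ is strict for small $\delta>0$. ∎

### 5.2. A smoothing gain

**Proposition 5.2.** *There is a proper gain $r^\circ$ such that $M=U_{r^\circ}$ is compact from $\mathcal H$ to $L^\infty(0,\tau)$, and $M\phi=\xi_*$ for some $\phi\in\mathcal H$.*

The null word alone gives compactness. To put $\xi_*$ in the range, we apply the null word to a few fibres at a time and use the other fibres to refill them.

**Proof.** *Step 1: one fibre.* The function

$$D=\tilde k*P-k*\tilde P$$

belongs to $L^2$ and is supported in $[0,2\tau]$. We claim that $D\ne0$.

Regard $P$ and $\tilde P$ as polynomials in the delay $z=\delta_h$. They are coprime, because $P(0)=1$ and the steps (2.2) are invertible for $z\ne0$. Also $\deg\tilde P=N$. If $D=0$, then for almost every $\theta\in(0,h)$ the polynomial $\tilde P$ divides $\sum_{j<N}\tilde k(\theta+jh)z^j$. This forces $k=0$, and the claim follows.

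We can therefore choose a bounded function $\psi$, supported in $[-5\tau,-2\tau]$, such that $(D*\psi)(nh)\ne0$ for $-3N\le n<-2N$. Indeed, each of these finitely many conditions excludes only a hyperplane. Put

$$
w^1(t)=e^{-\lambda(t+\tau)}\mathbf 1_{[-3\tau,0)}(t),\qquad \bar w=w^1+P*\psi,\qquad v_n=w^1(nh)-(k*\psi)(nh).
$$

We think of $v$ as the values on the fibre $h\mathbb Z$, driven by the background $\bar w$. Its input and output are

$$
\begin{aligned}
i_n&:=\sum_jp_jv_{n-j}+(k*\bar w)(nh)=(\mu*w^1)(nh),\\
o_n&:=\sum_jp_jv_{n-N+j}+(\tilde k*\bar w)(nh)=(\tilde\mu*w^1)(nh)+(D*\psi)(nh).
\end{aligned}
$$

For $n<-3N$ we have $i_n=0$. For $-2N\le n<0$, (5.1) gives $|i_n|<|(\tilde\mu*w^1)(nh)|$. Multiply $\psi$ by a large constant. Each $o_n$ is then either unchanged or large, and it is large for $-3N\le n<-2N$. Consequently

$$i_n=r_no_n\quad\text{with }|r_n|<1,\qquad\text{for all }n<0 .$$

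For $n<-5N$ we have $v_n=i_n=o_n=0$, so $r_n$ is arbitrary. We place the null word at the indices $-5N-K\le n<-5N$, and put $t_0=-5\tau-Kh$.

On the last window $[-\tau,0)$, both $\bar w$ and $v$ agree with $w^1$, which represents the state $\xi_*$.

*Step 2: a band of fibres.* Fix $\delta>0$. By Lemma 5.1(2), the trajectory

$$w^2=\bar w+B\sigma e^{-\lambda t}\mathbf 1_{(t_0-\tau,-\tau)}$$

is strict on $(t_0,0)$ for a fixed large $B$ and every $\sigma$. Translates of $k$ and $\tilde k$ over a bounded interval form compact subsets of $L^2$. So we can let $\sigma=\pm1$ oscillate fast enough that

$$|k*(w^2-\bar w)|+|\tilde k*(w^2-\bar w)|\le\delta\qquad\text{on }[t_0,0].$$

Let $\mathcal J=\bigcup_n[nh,nh+\varepsilon)$. Define a trajectory $w$ on $(t_0-\tau,0)$ as follows:

- Outside $\mathcal J$, put $w=w^2$.
- On $\mathcal J$ before time $t_0$, put $w=0$.
- On $[nh,nh+\varepsilon)$ with $t_0\le nh<0$, impose $i=r_no$.

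This problem is solved as in Lemma 3.3. By (4.1),

$$\operatorname*{ess\,sup}_{\mathcal J}|w|\le C\|w\|_{L^2}\le C\|w^2\|_{L^2}+C'\sqrt\varepsilon\,\operatorname*{ess\,sup}_{\mathcal J}|w| .$$

Hence $w$ stays bounded as $\varepsilon\to0$, and $w\to w^2$ in $L^2$. It follows that $k*w\to k*w^2$ and $\tilde k*w\to\tilde k*w^2$ uniformly.

The atomic parts of (2.4) do not mix fibres. So outside $\mathcal J$, the trajectory $w$ remains strict for small $\varepsilon$.

On $\mathcal J$, the sequence $w(nh+\theta)$ solves the same recursion (4.1) as $v_n$, with the same initial values. The forcings differ by at most $2\delta$ for small $\varepsilon$, since $k*\bar w$ and $\tilde k*\bar w$ are uniformly continuous. Thus

$$|w(nh+\theta)-v_n|\le C_1\delta,$$

where $C_1$ depends only on $P$ and the finitely many $r_n$.

Choose $\delta$ with $C_1\delta<\varepsilon_0/2$, and then a small $\varepsilon$ with $h/\varepsilon\in\mathbb N$. We obtain a proper gain on $[t_0,0]$ that takes a bounded state $\xi$ into $\mathcal O$. It begins with the null word on every fibre of $\mathcal J$.

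*Step 3: all fibres.* By Lemma 5.1(3), we can continue this gain so that it takes $\xi$ to a positive multiple of $\xi$, in a total time congruent to $\varepsilon$ modulo $h$. Repeat it $h/\varepsilon$ times, ending the last repetition at a positive multiple of $\xi_*$ instead. Call the resulting gain $r^\circ$, and its duration $T^\circ$. Then $\xi_*$ is in the range of $M=U_{r^\circ}$.

Every fibre has now received the null word. By (4.1), every solution for $r^\circ$ satisfies

$$\|MY_0\|_\infty\le C\sup_{[0,T^\circ]}\big(|k*w|+|\tilde k*w|\big).$$

If $Y_0\to0$ weakly, then $w\to0$ weakly in $L^2$, and the right side tends to $0$. Hence $M$ is compact into $L^\infty$. ∎

### 5.3. Lossless switching

Call a gain *lossless* if it is piecewise constant with values $\pm1$. Physically, the end of the string is alternately held and released. Let $\mathcal G$ be the strong closure, in the orthogonal group of $\mathcal H$, of the operators $U_r$ with $r$ lossless.

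**Proposition 5.3.** *If $k\ne0$, then $\mathcal G$ is the whole orthogonal group of $\mathcal H$.*

**Proof.** *Step 1: the Lie algebra.* The constant gains $\pm1$ define orthogonal groups $V_\pm(t)$ whose generators have compact resolvent. Each returns arbitrarily close to $I$, in the strong topology, at arbitrarily large times. Hence $\mathcal G$ contains $V_\pm(t)$ for all real $t$, and is a group.

Let $\mathfrak g$ be the set of bounded skew-adjoint operators $S$ with $e^{tS}\in\mathcal G$ for all $t$. By the Trotter formulas, $\mathfrak g$ is a Lie algebra. It is invariant under conjugation by $\mathcal G$ and closed under strong limits of sequences. We also need the following fact.

$(*)$ *If a skew-adjoint $S$ is a norm limit of finite sums $L_n=\sum_j(g_{n,j}-I)$ with $g_{n,j}\in\mathcal G$, then $S\in\mathfrak g$.*

Indeed, for $t>0$ the exponential series shows that $e^{tL_n}$ is a countable convex combination of elements of $\mathcal G$. For finitely many vectors $\xi_l$,

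$$\sum_l\langle e^{tL_n}\xi_l,e^{tS}\xi_l\rangle\to\sum_l\|\xi_l\|^2 .$$

So some $g\in\mathcal G$ makes $\sum_l\|g\xi_l-e^{tS}\xi_l\|^2$ arbitrarily small, which proves $(*)$.

*Step 2: the impulse response.* Let $\Psi:\mathcal H\to L^2(0,\tau)$ send an initial state to its output $o$ for the gain $r=1$. For any trajectory on $[0,\tau]$, put $v=i-o$. By (2.1) and (2.4),

$$
V_+(-\tau)Y(\tau)=Y(0)+\Psi^*v,\qquad o=\Psi Y(0)+\mathcal Kv .
\tag{5.2}
$$

Here $\mathcal K$ is convolution with the measure $\kappa$ defined by $\kappa*(\mu-\tilde\mu)=\tilde\mu$ on $[0,\tau)$. A Neumann series shows that $\kappa$ consists of finitely many atoms in $(0,\tau)$ and a density $\kappa_0\in L^2$.

When $Y(0)=0$, the map $v\mapsto Y(\tau)$ is an invertible Volterra operator. So $\Psi^*$ is an isomorphism. In the same case, (2.1) reads $\|\Psi^*v\|^2=\int v(v+2\mathcal Kv)$. Therefore

$$G:=\Psi\Psi^*=I+\mathcal K+\mathcal K^*,$$

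and $G$ is positive definite.

We claim that $\kappa_0\ne0$. Otherwise, the absolutely continuous part of the equation for $\kappa$ is $\mathcal K(k-\tilde k)=\tilde k$. Reflecting it gives $\mathcal K^*(k-\tilde k)=-k$. Hence $G(k-\tilde k)=0$, so $k=\tilde k$, and then $\tilde k=0$. This contradicts $k\ne0$.

*Step 3: commutators of short releases.* Let $\chi_J$ denote multiplication by $\mathbf 1_J$. For an interval $J\subset(0,\tau)$, the gain $1-2\cdot\mathbf 1_J$ gives $v=-2\chi_Jo$. By (5.2),

$$R_J:=I-2\Psi^*B_J\Psi\in\mathcal G,\qquad B_J=\chi_J(I+2\chi_J\mathcal K\chi_J)^{-1}\chi_J .$$

Fix intervals $I_1,I_2\subset(0,\tau)$ such that the closure of $I_1-I_2$ lies in $(0,\tau)$ and contains no atom of $\kappa$. Divide them into intervals $J\subset I_1$ and $J'\subset I_2$ with lengths in $[\varepsilon/2,\varepsilon]$. Let $\eta$ be the largest integral of $|\kappa_0|$ over an interval of length $2\varepsilon$, so that $\eta\to0$ with $\varepsilon$. Put

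$$\chi=\chi_J+\chi_{J'},\qquad Q=\chi_J\mathcal K\chi_{J'}=\chi_JG\chi_{J'},\qquad n_{JJ'}=\int_{J-J'}|\kappa_0| .$$

Then $\|Q\|\le n_{JJ'}\le\eta$. For small $\varepsilon$, we also have $B_J=\chi_J+O(\eta)$ and $\chi G\chi=\chi+O(\eta)$. It follows that

$$
\begin{aligned}
R_JR_{J'}-R_{J'}R_J&=4\Psi^*\chi\big(Q-Q^*+O(\eta\,n_{JJ'})\big)\chi\Psi,\\
\chi\Psi R_J^*R_{J'}^*&=\big(-\chi+O(\eta)\big)\chi\Psi .
\end{aligned}
$$

Thus $g_{JJ'}=R_JR_{J'}R_J^*R_{J'}^*\in\mathcal G$ satisfies

$$g_{JJ'}-I=-4\Psi^*(Q-Q^*+E_{JJ'})\Psi,\qquad E_{JJ'}=\chi E_{JJ'}\chi,\qquad\|E_{JJ'}\|\le C\eta\,n_{JJ'} .$$

The row and column sums of $(n_{JJ'})$ are at most $C\|\kappa_0\|_1$. Hence $\|\sum E_{JJ'}\|\le C\eta$. Summing over all pairs and applying $(*)$, we get

$$
\Psi^*(F-F^*)\Psi\in\mathfrak g
\tag{5.3}
$$

for $F=\chi_{I_1}\mathcal K\chi_{I_2}$.

The same holds for all subintervals of $I_1$ and $I_2$. By linearity and closure, (5.3) holds for every Hilbert–Schmidt operator $F$ whose kernel is carried by

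$$\{(t,s)\in I_1\times I_2:\kappa_0(t-s)\ne0\}.$$

*Step 4: all rotations of one subspace.* Let $t_*\in(0,\tau)$ be a density point of $\Omega=\{\kappa_0\ne0\}$ that is not an atom of $\kappa$. Take $I_2=(0,\delta)$ and $I_1=t_*+I_2$. For small $\delta$, Step 3 applies, the operator $\chi_{I_2}G\chi_{I_2}-\chi_{I_2}$ is compact, and

$$\omega(t,t'):=\big|\{s\in I_2:t-s\in\Omega,\ t'-s\in\Omega\}\big|\in[\delta/2,\delta]\qquad(t,t'\in I_1).$$

For $f\in L^\infty(I_1)$, let $F_f$ have the kernel $f(t)\mathbf 1_\Omega(t-s)$ on $I_1\times I_2$. Let $\sigma_n=\pm1$ be functions on $I_2$ tending weak-$*$ to zero. Put $S_n^f=F_f\sigma_n-\sigma_nF_f^*$. By (5.3), $\Psi^*S_n^f\Psi\in\mathfrak g$.

By compactness, $S_n^fGS_n^g\to-F_fF_g^*$ strongly. Taking brackets, we find that $\mathfrak g$ contains $\Psi^*S\Psi$, where $S$ has the kernel

$$\omega(t,t')\big(f(t)g(t')-g(t)f(t')\big).$$

Since $\omega$ is symmetric and bounded above and below, these kernels span a dense subspace of the antisymmetric kernels in $L^2(I_1\times I_1)$.

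Write $\xi\wedge\zeta=\langle\cdot,\zeta\rangle\xi-\langle\cdot,\xi\rangle\zeta$. Call a subspace *full* if $\mathfrak g$ contains $\xi\wedge\zeta$ for all $\xi,\zeta$ in it. We have shown that $\Psi^*L^2(I_1)$ is full.

*Step 5: conclusion.* We have $V_+(t)\Psi^*f=\Psi^*f(\cdot+t)$ whenever $f$ and its translate are supported in $[0,\tau]$. So $\Psi^*L^2(J)$ is full for every interval $J\subset(0,\tau)$ of length $\delta$.

If two full subspaces share a unit vector $e$, their sum is full. This follows from

$$[\xi\wedge e,\ e\wedge\zeta]=\xi\wedge\zeta\qquad(\xi,\zeta\perp e).$$

Covering $(0,\tau)$ by a finite chain of overlapping intervals, we conclude that $\mathcal H$ is full. Thus $\mathcal G$ contains every rotation of a finite-dimensional subspace. These rotations map any finite orthonormal system to any other of the same size, so they are strongly dense in the orthogonal group. ∎

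### 5.4. The stabilizing feedback

**Proof of 1 ⇒ 3 in Theorem 3.2 when $k\ne0$.** Let $r^\circ,M,\phi$ be as in Proposition 5.2. The feedback has three phases:

$$
\Phi(t,o,\alpha)=
\begin{cases}
|o|/2, & 0\le t<\tau,\\
r(t)\,o, & \tau\le t<T-\tau,\\
\max\{-|o|/2,\ \min\{\alpha,|o|/2\}\}, & T-\tau\le t<T .
\end{cases}
\tag{5.4}
$$

The time $T$ and the proper gain $r$ are chosen below, independently of $Y_0$.

*Step 1: rectification.* Put $\vartheta=\int_0^\tau|o|$. For $\xi\in L^\infty$, let $i^\xi,o^\xi$ be the traces of its continuation by $w=0$. The time reversal of this continuation goes from $0$ to $\mathcal R\xi$. By (2.1) and (2.5),

$$\langle Y(\tau),\mathcal R\xi\rangle=\int_0^\tau\Big(\tfrac12|o(t)|\,o^\xi(\tau-t)-o(t)\,i^\xi(\tau-t)\Big)dt .$$

Using (5.1) for $\xi_*$, we obtain

$$
|\langle Y(\tau),\mathcal R\xi\rangle|\le C_2\,\vartheta\,\|\xi\|_\infty,\qquad
\langle Y(\tau),\mathcal R\xi_*\rangle\ge c_2\,\vartheta,
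\tag{5.5}
$$

with $C_2=\frac32\|\mu\|$ and $c_2=\frac5{16}e^{-\lambda\tau}$.

If $\vartheta=0$, then $Y(\tau)=0$ and there is nothing more to prove. Otherwise put $z=\vartheta^{-1}M^*\mathcal RY(\tau)$. By (5.5), $z$ belongs to

$$\mathcal Z=\big\{z:\ \langle z,\phi\rangle\ge c_2,\quad|\langle z,\xi\rangle|\le C_2\|M\xi\|_\infty\ \text{ for all }\xi\in\mathcal H\big\}.$$

This set does not depend on $Y_0$. It is bounded and weakly closed. If $z_n\to z$ weakly in $\mathcal Z$, then

$$\|z_n-z\|^2\le2C_2\|M(z_n-z)\|_\infty\to0 .$$

Hence $\mathcal Z$ is compact.

*Step 2: entering the cone.* Let $\Pi$ be the orthogonal projection onto $\mathbb R\phi$. Choose an orthonormal basis $(e_j)$ of $\mathcal H$ with $e_1=\phi/\|\phi\|$. By Proposition 5.3, there are lossless gains $r_n$ such that

$$\|U_{r_n}\mathcal Re_1-e_1\|\le1/n,\qquad\|U_{r_n}\mathcal Re_j-e_{n+j}\|\le1/n\quad(2\le j\le n).$$

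Then $U_{r_n}\mathcal R\to\Pi$ in the weak operator topology. Since $\mathcal Z$ is compact and $M$ is compact into $L^\infty$,

$$\sup_{z\in\mathcal Z}\|MU_{r_n}\mathcal Rz-M\Pi z\|_\infty\to0 .$$

Now $M\Pi z=\langle z,\phi\rangle\|\phi\|^{-2}\xi_*$, and the coefficient is at least $c_2\|\phi\|^{-2}$. Fix $n$ large, and then $\beta_1<1$ close to $1$. By the norm continuity in Lemma 3.3, for every $z\in\mathcal Z$ the state $MU_{\beta_1r_n}\mathcal Rz$ is a positive multiple of an element of $\mathcal O$.

In (5.4), let $r$ be the concatenation of $\check r^\circ$, $\beta_1r_n$ and $r^\circ$, in this order. This fixes $T$. By (3.1),

$$Y(T-\tau)=MU_{\beta_1r_n}\mathcal RM^*\mathcal RY(\tau)=\vartheta\,MU_{\beta_1r_n}\mathcal Rz .$$

So $Y(T-\tau)$ is a positive multiple of an element of $\mathcal O$.

*Step 3: extinction.* By Lemma 5.1(1), the continuation of $Y(T-\tau)$ by $w=0$ satisfies $i=\alpha$ and $|\alpha|\le|o|/2$. It therefore solves the closed loop in the third phase. By uniqueness, $Y(T)=0$.

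The periodic extension of (5.4) has all the required properties, with $\beta=\max\{1/2,\|r\|_\infty\}$. ∎

## 6. Applications

### 6.1. Klein–Gordon equation and continuous media

If $\rho,a\in H^1(0,1)$ are positive and $c\ge0$ is bounded, there is a single layer, so (H₂) holds. Theorem 3.2 gives fixed-time stabilization by a bounded positive gain, with no smallness condition on the coefficients. This covers the equation $y_{tt}=y_{xx}-cy$, as well as tapered rods and transmission lines.

The gain has to vary. Suppose that $r$ is constant and $\mu-r\tilde\mu\ne\delta_0$. This measure has a unit atom at $0$, so it is not a point mass. By Hadamard's factorization theorem, its Laplace transform has a zero $z$. Then $w=\operatorname{Re}e^{zt}$ is a solution that never comes to rest. Thus a constant gain works only in the reflectionless case $\mu=\delta_0$, with $r=0$.

### 6.2. A string made of two materials

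Take $c=0$ and two homogeneous layers with reflection coefficient $b\ne0$. The system is

$$w(t)+b\,w(t-\tau_1)=r(t)\big(w(t-\tau_1-\tau_2)+b\,w(t-\tau_2)\big).$$

By Theorem 3.2, every state can be stopped if and only if $\tau_1/\tau_2\in\mathbb Q$.

Suppose that $\tau_1=\tau_2=h$ and $b^2<1/2$. Direct substitution shows that $\big(0,\,-b^2/(1-b^2),\,0\big)$ is a null word. Hence the gains

$$u=Z,\qquad u=(1-2b^2)Z,\qquad u=Z,$$

applied on three consecutive intervals of length $h$, stop every motion at time $3h$.

The settling time also depends on the arithmetic. Let $\tau_1=ph$ and $\tau_2=qh$, with $p,q$ coprime. Start from $w=1$ on $(-h,0)$ and $w=0$ on $(-\tau,-h)$.

For $j<q$, the only way to write $jp$ as a nonnegative integer combination of $p$ and $q$ uses no $q$. So, whatever the gain, $w=(-b)^j$ on $((jp-1)h,jph)$. This state therefore cannot be stopped before the time

$$pqh+\tau_2=\operatorname{lcm}(\tau_1,\tau_2)+\tau_2 .$$

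An active force stops it at time $\tau_1+\tau_2$.

## 7. Conclusion

For strings with piecewise $H^1$ coefficients and a bounded nonnegative potential, a passive end damper can stop every finite-energy motion exactly when the layers have commensurate travel times. In that case, one Lipschitz feedback with bounded positive gain does so in a fixed time. This settles, for such strings with passive gains, the boundary control question raised in [1].

Three points remain open. The time $T$ and the bound $\beta$ come from compactness arguments, and we have no general upper estimate for them. In the incommensurate case we prove that the stoppable states form a meagre set, but we do not describe it. Finally, our proof does not cover infinitely many jumps or beam equations.
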